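# A Wide-Neighborhood Predictor-Corrector Algorithm for Sufficient and Copositive-Plus Linear Complementarity Problems with One Negative Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the $O(\sqrt n\log\varepsilon^{-1})$ iteration bound for monotone linear complementarity problems to sufficient matrices $M$ for which $M+M^T$ has at most one negative eigenvalue. Starting from a strictly feasible point of the Ai–Zhang neighborhood, our algorithm reduces the duality gap by the factor $\varepsilon$ in
$$O\Big(\sqrt n\,\log(2+n\kappa)\,\log\frac{2+n\kappa}{\varepsilon}\Big)$$
Newton steps, where $\kappa$ is the handicap of $M$ and need not be known. For $\kappa=0$ this is the classical bound. Earlier interior-point bounds grow like a power of the handicap, which can be exponentially large in this class. A variant treats copositive-plus matrices under the same eigenvalue condition. In both classes, rational problems can be solved exactly in polynomial time. With two negative eigenvalues, the copositive-plus problem is PPAD-hard.

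**Keywords** Linear complementarity problems · Predictor-corrector algorithm · Sufficient matrices · Polynomial complexity

**Mathematics Subject Classification** 90C33 · 90C51

## 1 Introduction

The linear complementarity problem (LCP) asks for two nonnegative, mutually orthogonal vectors related by an affine map with matrix $M$. It contains linear optimization, convex quadratic optimization and bimatrix games. Its difficulty depends on the class of $M$, and the book [1] gives an account of these classes.

For monotone problems, Kojima et al. [2] obtained the iteration bound $O(\sqrt n\log\varepsilon^{-1})$ in a small neighborhood of the central path. Ai and Zhang [3] reached the same bound in a wide neighborhood. Pirhaji et al. [4] proved it for a predictor-corrector algorithm in that neighborhood, and their theorem is our starting point. For linear optimization, Jiang et al. [5] recently replaced the Newton steps by logarithmically many long steps with a nonlinear recentering.

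Another line of work weakens monotonicity. Kojima et al. [6] proved the bound $O((1+\kappa)\sqrt n\log\varepsilon^{-1})$ for $P_*(\kappa)$-matrices, whose union is the class of sufficient matrices [7]. Potra [8] carried this bound over to the Ai–Zhang neighborhood. Ma et al. [9] lowered the dependence on $\kappa$ from linear to square root.

The least possible $\kappa$, called the handicap, can be exponential in the size of $M$, as de Klerk and E.-Nagy [10] showed. E.-Nagy and Végh [11] proved that it is at most exponential. They also gave an algorithm that is polynomial in the input size and in the smallest handicap attainable by row scaling. These algorithms still have exponential bounds when monotonicity fails in a single direction. Indeed, the symmetric part of the example in [10] has only one negative eigenvalue, and scaling does not always help (Sect. 5).

In this paper, we assume that $M+M^T$ has at most one negative eigenvalue. This holds for every rank-one perturbation of a positive semidefinite matrix, however large. Under this assumption we prove three results.

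1. If $M$ is sufficient and a starting point in the wide neighborhood is given, the handicap enters the number of Newton steps only through $\log(2+n\kappa)$ (Theorem 4.9).
2. If $M$ is copositive-plus and such a point is given, $O(\sqrt n\log^2(C/\varepsilon))$ Newton steps suffice, where $C$ depends on the problem and the starting point (Theorem 4.10).
3. In both classes, a rational LCP can be solved exactly, or shown to be infeasible, in polynomial time. No starting point is needed (Corollary 4.11).

The third result does not follow from general quadratic optimization, which is NP-hard with one negative eigenvalue [12]. Its copositive-plus part fails for two negative eigenvalues unless PPAD is solvable in polynomial time (Proposition 5.4).

The gain lies in the class of problems and in the dependence on $\kappa$. For monotone problems we recover the bound of [4] and do not lower it. For constant $\kappa>0$, our bound exceeds that of [8] by logarithmic factors.

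Two ingredients are borrowed. The first is to parametrize a low-rank nonconvex part, as Vavasis [13] did for quadratic optimization. Bisection on such a parameter was used for rank-one games by Adsul et al. [14] and Mehta et al. [15], which are the closest earlier works in method. The second is target following [16] with the square-root direction of Darvay [17]. We add a choice of the parameter, adapted to the current iterate, whose range is controlled by $n$ and $\kappa$ alone. We also give a corrector that restores exact feasibility and centrality.

Section 2 recalls the neighborhood and the matrix classes. Section 3 describes the algorithm, and Sect. 4 contains its analysis. Section 5 gives examples and the hardness result, and Sect. 6 concludes.

Products, quotients, square roots and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $u^+=\max\{u,0\}$, $\min(u)=\min_i u_i$, and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices of $x,s,v$ are $X,S,V$.

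## 2 Preliminaries

The problem $\mathrm{LCP}(M,q)$ is to find $x,s\in\mathbb R^n$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{2.1}$$
Let $\mathcal F=\{(x,s)\ge0: s=Mx+q\}$, and let $\mathcal F^0$ be the set of its positive points. The gap of a point is $g=x^Ts$, and $\mu=g/n$. The neighborhood of [3] is
$$\mathcal N(\tau,\beta)=\{(x,s)\in\mathcal F^0:\ \|(\tau\mu e-xs)^+\|\le\beta\tau\mu\}. \tag{2.2}$$
We fix $0<\tau\le\frac12$ and $0\le\beta<1$, which covers the parameters of [4], and put $\gamma=(1-\beta)\tau$. Constants in $O(\cdot)$ depend only on $\gamma$. Every point of $\mathcal N(\tau,\beta)$ satisfies $xs\ge\gamma\mu e$. Conversely, every point of $\mathcal F^0$ with $xs\ge\frac12\mu e$ lies in $\mathcal N(\tau,\beta)$.

Let $H=\frac12(M+M^T)$. The matrix $M$ is positive semidefinite, and the LCP is monotone, if $H\succeq0$. It is a $P_*(\kappa)$-matrix, where $\kappa\ge0$, if
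$$u^TMu\ge-4\kappa\sum_{i=1}^n\big(u_i(Mu)_i\big)^+\qquad\text{for all }u\in\mathbb R^n. \tag{2.3}$$
It is *sufficient* if this holds for some $\kappa$, and the least such $\kappa$ is its *handicap*.

A $P$-matrix has positive principal minors, and a $P_0$-matrix has nonnegative ones. Every $P$-matrix is sufficient, and every sufficient matrix is a $P_0$-matrix [6]. Expansion in principal minors gives
$$\det(M+E)>0\quad\text{for every $P_0$-matrix $M$ and positive diagonal $E$.} \tag{2.4}$$
The matrix $M$ is *copositive-plus* if $u^TMu\ge0$ for all $u\ge0$, and equality implies $Hu=0$. Every matrix with positive entries has this property.

We denote by $\iota(M)$ the number of negative eigenvalues of $H$, counted with multiplicity. If $u^TMu\ge0$ on a subspace of codimension $k$, then $\iota(M)\le k$. **Throughout Sects. 3 and 4 we assume $\iota(M)\le1$.**

We need the existence of weighted centers.

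**Lemma 2.1** (Kojima et al. [6]) *If a monotone LCP has a strictly feasible point, then for every $w>0$ it has exactly one strictly feasible point with $xs=w$.*

## 3 The Wide-Neighborhood Predictor-Corrector Algorithm

Call $a\in\mathbb R^n$ *admissible* if $H+aa^T\succeq0$. For such a vector and for $t\in\mathbb R$, put
$$M_a=M+2aa^T,\qquad \mathcal F_t=\{(x,s)\ge0:\ s=M_ax+q-2ta\}. \tag{3.1}$$
Thus $\mathcal F_t$ is the feasible set of a monotone LCP. Its positive points form $\mathcal F_t^0$. The *defect* of $(x,s)\in\mathcal F_t$ is
$$\rho=a^Tx-t.$$
Since $s=Mx+q+2\rho a$, a point with zero defect belongs to $\mathcal F$. The predictor computes points with small gap in the sets $\mathcal F_t$. The corrector combines two of them so that their defects cancel.

We first describe the Newton step. Let $(\tilde x,\tilde s)\in\mathcal F^0_{\tilde t}$ and $\tilde v=\sqrt{\tilde x\tilde s}$. A *target* is a pair $(\bar v,\bar t)\in\mathbb R^n_{++}\times\mathbb R$. The direction toward it solves
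$$\begin{bmatrix}M_a&-I\\ \tilde S&\tilde X\end{bmatrix}\begin{bmatrix}\Delta x\\ \Delta s\end{bmatrix}=\begin{bmatrix}2(\bar t-\tilde t)a\\ 2\tilde v(\bar v-\tilde v)\end{bmatrix}. \tag{3.2}$$
This system is nonsingular because $M_a$ is positive semidefinite.

To *follow* a polygonal line of targets that begins at $(\tilde v,\tilde t)$, we place the target at its beginning and repeat two operations. We advance the target by the distance $\frac16\min(\bar v)$, or to the next vertex if that is nearer. We then take the full step (3.2).

Now let $(x,s)\in\mathcal N(\tau,\beta)$ be the current iterate, with gap $g=n\mu$. Put $v=\sqrt{xs}$ and $t_0=a^Tx$, so that $(x,s)\in\mathcal F^0_{t_0}$. Let $K\ge2$ be a power of two. The *predictor* $\mathrm P(t)$ starts at $(x,s)$, follows the line
$$(v,t_0)\to(\sqrt\mu\,e,t_0)\to(K\sqrt\mu\,e,t_0)\to(K\sqrt\mu\,e,t)\to(K^{-1}\sqrt\mu\,e,t), \tag{3.3}$$
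and returns the last point. The gap is raised first because $t$ can then be changed in long steps.

Let $(x',s')\in\mathcal F_{t'}$ and $(x'',s'')\in\mathcal F_{t''}$ have distinct defects with $\rho'\rho''\le0$. The *corrector* point is
$$(\bar x,\bar s)=(1-\alpha)(x',s')+\alpha(x'',s''),\qquad \alpha=\frac{\rho'}{\rho'-\rho''}\in[0,1]. \tag{3.4}$$

It remains to choose $a$. For sufficient $M$, define at the current iterate
$$A=V^{-1}(S+XM),\qquad B=A^{-T}HA^{-1}.$$
The matrix $A$ is nonsingular by (2.4). In $O(n^3)$ operations, symmetric Gaussian elimination either finds a vector $h$ with
$$h^T\Big(\frac Kn B+B^2\Big)h<0 \tag{3.5}$$
or shows that none exists. Such a vector has $h^TBh<0$, and we set
$$b=\frac{Bh}{\sqrt{-h^TBh}},\qquad a=A^Tb. \tag{3.6}$$

**Algorithm 1** Predictor-corrector algorithm for sufficient $M$ with $\iota(M)\le1$

- **Step 0** (Initialize): Take $\varepsilon\in(0,1)$ and $(x^0,s^0)\in\mathcal N(\tau,\beta)$ with gap $g_0$. Set $(x,s)=(x^0,s^0)$ and $K=2$.
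- **Step 1** (Test convergence): Put $g=x^Ts$. If $g\le\varepsilon g_0$, stop.
- **Step 2** (Choose $a$): If $H\succeq0$, set $a=0$. Otherwise compute $a$ from (3.5) and (3.6). If (3.5) has no solution, replace $K$ by $K^2$ and go to Step 1.
- **Step 3** (Predictor step): Set $t'=t_0-K\sqrt g$ and $t''=t_0+K\sqrt g$. Compute $(x',s')=\mathrm P(t')$ and $(x'',s'')=\mathrm P(t'')$. Unless $\rho'\ge0>\rho''$, replace $K$ by $K^2$ and go to Step 1.
- **Step 4** (Bisection): Repeat $1+2\log_2K$ times: compute $\mathrm P(t)$ for $t=\frac12(t'+t'')$. If its defect is nonnegative, let $t$ and this point replace $t'$ and $(x',s')$. Otherwise let them replace $t''$ and $(x'',s'')$.
- **Step 5** (Corrector step): Replace $(x,s)$ by the point (3.4) and go to Step 1.

A pass that begins at Step 2 is called an *attempt*. It *fails* if it squares $K$, and *succeeds* otherwise.

## 4 Convergence Analysis

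We begin with two facts about quadratic forms.

**Lemma 4.1** *Let $B$ be symmetric with at most one negative eigenvalue. If $h^TBh<0$ and $b=Bh/\sqrt{-h^TBh}$, then $B+bb^T\succeq0$. In particular, the vector $a$ of Step 2 is admissible.*

*Proof* Given $z$, put $z'=z-\frac{h^TBz}{h^TBh}\,h$. Then
$$h^TBz'=0,\qquad z'^TBz'=z^T(B+bb^T)z.$$
If the last number were negative, $B$ would be negative definite on the two-dimensional span of $h$ and $z'$, which is impossible.

In Step 2, the matrix $B$ is congruent to $H$, and $H+aa^T=A^T(B+bb^T)A\succeq0$. ∎

**Lemma 4.2** *If $a$ is admissible and $\Delta s=M_a\Delta x-2\Delta t\,a$, then $\Delta x^T\Delta s\ge-(\Delta t)^2$.*

*Proof* Admissibility gives $\Delta x^TM_a\Delta x\ge(a^T\Delta x)^2$. Hence
$$\Delta x^T\Delta s\ge(a^T\Delta x-\Delta t)^2-(\Delta t)^2.\qquad∎$$

Neither $\kappa$ nor $\|a\|$ appears in this inequality. The same is therefore true of the estimate for one Newton step.

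**Lemma 4.3** *Suppose that $\delta=\|(\bar v,\bar t)-(\tilde v,\tilde t)\|\le\frac12\min(\bar v)$. Then the full step (3.2) gives a point $(\hat x,\hat s)\in\mathcal F^0_{\bar t}$, and $\hat v=\sqrt{\hat x\hat s}$ satisfies*
$$\tfrac34\bar v^2\le\hat v^2\le\bar v^2,\qquad \|\bar v-\hat v\|\le\tfrac14\min(\bar v).$$

*Proof* The first equation of (3.2) gives $\hat s=M_a\hat x+q-2\bar ta$. Put
$$d_x=\frac{\tilde v\Delta x}{\tilde x},\qquad d_s=\frac{\tilde v\Delta s}{\tilde s},\qquad y=\frac{d_x-d_s}2.$$
Then $d_x+d_s=2(\bar v-\tilde v)$ and $d_xd_s=\Delta x\Delta s$. By Lemma 4.2,
$$\|y\|^2=\|\bar v-\tilde v\|^2-\Delta x^T\Delta s\le\delta^2 .$$
Moreover,
$$\hat x=\frac{\tilde x}{\tilde v}(\bar v+y),\qquad \hat s=\frac{\tilde s}{\tilde v}(\bar v-y).$$
Since $|y_i|\le\frac12\bar v_i$, both vectors are positive, and $\hat v^2=\bar v^2-y^2$ lies between $\frac34\bar v^2$ and $\bar v^2$. Finally,
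$$\|\bar v-\hat v\|=\Big\|\frac{y^2}{\bar v+\hat v}\Big\|\le\frac{\delta^2}{\min(\bar v)}\le\tfrac14\min(\bar v).\qquad∎$$

**Lemma 4.4** *Lemma 4.3 applies to every step taken in following a polygonal line of targets. In particular, if $\mathcal F^0\ne\emptyset$, then $\mathcal F_t^0\ne\emptyset$ for all $t$. For $|t-t_0|\le K\sqrt g$, the predictor $\mathrm P(t)$ takes $O(\sqrt n\log K)$ Newton steps and returns $(\hat x,\hat s)\in\mathcal F_t^0$ with*
$$\frac{3\mu}{4K^2}\,e\le\hat x\hat s\le\frac{\mu}{K^2}\,e. \tag{4.1}$$

*Proof* Let $m=\min(\bar v)$ for the current target. Suppose that $(\tilde v,\tilde t)$ is within distance $m/4$ of this target, as it is initially. After the target advances, the distance is at most $\frac m4+\frac m6=\frac5{12}m$. The new value of $\min(\bar v)$ is at least $\frac56m$. So Lemma 4.3 applies, and it restores the assumption.

Since $\min(\bar v)$ is bounded away from zero on the line, the end is reached in finitely many steps. Following the segment from $(v,t_0)$ to $(v,t)$, which is possible from any point of $\mathcal F^0$, shows that $\mathcal F^0_t\ne\emptyset$.

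We now count the steps on the edges of (3.3), apart from one shortened step on each.

- The first edge has length at most $2\sqrt{n\mu}$, and $\min(\bar v)\ge\sqrt{\gamma\mu}$ on it. It needs at most $12\sqrt{n/\gamma}$ steps.
- On the second edge, each step multiplies $\bar v$ by $1+\frac1{6\sqrt n}$. It needs at most $7\sqrt n\ln K$ steps.
- The third edge has length at most $K\sqrt{n\mu}$ and needs at most $6\sqrt n$ steps.
- On the last edge, each step multiplies $\bar v$ by $1-\frac1{6\sqrt n}$. It needs at most $12\sqrt n\ln K$ steps.

Lemma 4.3, applied to the last step, gives (4.1). ∎

We turn to the corrector.

**Lemma 4.5** *The point (3.4) belongs to $\mathcal F$, satisfies $a^T\bar x=(1-\alpha)t'+\alpha t''$, and obeys*
$$\bar x^T\bar s\le\max\{x'^Ts',\,x''^Ts''\}+\tfrac14(t''-t')^2 . \tag{4.2}$$
*Every attempt takes $O(\sqrt n\log^2K)$ Newton steps. A successful attempt returns a point of $\mathcal N(\tau,\beta)$ with gap at most $g/K$.*

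*Proof* The point lies in $\mathcal F_t$ for $t=(1-\alpha)t'+\alpha t''$. Its defect is $(1-\alpha)\rho'+\alpha\rho''=0$. Also,
$$\bar x^T\bar s=(1-\alpha)x'^Ts'+\alpha x''^Ts''-\alpha(1-\alpha)(x''-x')^T(s''-s'),$$
so (4.2) follows from Lemma 4.2.

An attempt calls the predictor at most $3+2\log_2K$ times, which gives the step count. After Step 4 we have $t''-t'=\sqrt g/K$. Thus (4.1) and (4.2) yield
$$\bar x^T\bar s\le\frac{5g}{4K^2}\le\frac gK .$$
By the Cauchy–Schwarz inequality, $\sqrt{\bar x\bar s}\ge(1-\alpha)\sqrt{x's'}+\alpha\sqrt{x''s''}$. Using (4.1) again,
$$\bar x\bar s\ge\frac{3\mu}{4K^2}\,e\ge\frac35\cdot\frac{\bar x^T\bar s}{n}\,e .$$
Hence $(\bar x,\bar s)\in\mathcal N(\tau,\beta)$. ∎

So far the class of $M$ has served only to make $A$ nonsingular. Its main role is to produce the change of sign in Step 3. For $(x,s)\in\mathcal F^0$ with gap $g$, an admissible $a$, and $t_0=a^Tx$, define
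$$R=\sup\big\{|t-t_0|:\ \text{some }(x',s')\in\mathcal F_t\text{ has }x'^Ts'\le g\text{ and }(t-t_0)(a^Tx'-t)\ge0\big\}. \tag{4.3}$$
The predicted points have gap at most $g$. Therefore
$$K\sqrt g>R\quad\Longrightarrow\quad\rho'>0>\rho''\ \text{ in Step 3}. \tag{4.4}$$
The next three lemmas bound $R$.

**Lemma 4.6** *If $M$ is a $P_0$-matrix, then*
$$R\le\sup\{|a^T(x'-x)|:\ (x',s')\in\mathcal F,\ x'^Ts'\le g\}.$$

*Proof* By Lemmas 2.1 and 4.4, each $\mathcal F_t^0$ contains exactly one point $(x(t),s(t))$ with $x(t)s(t)=xs$. By uniqueness and the implicit function theorem, this point is differentiable in $t$. With $E=\operatorname{diag}(s(t)/x(t))$, differentiation gives $(M_a+E)\dot x=2a$. By the matrix determinant lemma and (2.4), the defect $\rho(t)$ satisfies
$$\dot\rho=2a^T(M_a+E)^{-1}a-1=-\frac{\det(M+E)}{\det(M_a+E)}<0 .$$
Since $\rho(t_0)=0$, we have $(t-t_0)\rho(t)<0$ for all $t\ne t_0$.

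Now take $t\ne t_0$ and a point $(x',s')$ as in (4.3). Apply (3.4) to this point and $(x(t),s(t))$, with $t'=t''=t$. By Lemma 4.5, the result lies in $\mathcal F$, has gap at most $g$, and satisfies $a^T(\bar x-x)=t-t_0$. ∎

**Lemma 4.7** *Let $M$ be a $P_*(\kappa)$-matrix. If $(x,s)\in\mathcal F^0$ has gap $g$ and $(x',s')\in\mathcal F$ has gap at most $g$, then*
$$s^Tx'+x^Ts'\le2(1+4\kappa)g. \tag{4.5}$$
*Moreover, an attempt of Algorithm 1 succeeds whenever*
$$K>K_*:=\max\{n\kappa,\ 16(1+2\kappa)^2/\gamma\}.$$

*Proof* Each product $(x'_i-x_i)(s'_i-s_i)$ is at most $x_is_i+x_i's_i'$. So (2.3) gives $(x'-x)^T(s'-s)\ge-8\kappa g$, and (4.5) follows.

Let $K>K_*$. If $H\succeq0$, then $a=0$ and $R=0$, and (4.4) applies. Assume now that $\iota(M)=1$.

For any $u$, the vector $Au=(su+x(Mu))/v$ satisfies $4u_i(Mu)_i\le(Au)_i^2$. By (2.3), $u^THu\ge-\kappa\|Au\|^2$. Hence the negative eigenvalue $\lambda$ of $B$ lies in $[-\kappa,0)$. As $K/n>\kappa$, we have $\frac Kn\lambda+\lambda^2<0$, so (3.5) has a solution. For every solution,
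$$\|b\|^2=\frac{h^TB^2h}{-h^TBh}<\frac Kn .$$

Let $(x',s')\in\mathcal F$ have gap at most $g$. Then
$$A(x'-x)=\frac{sx'+xs'}{v}-2v.$$
Using $\min(v)\ge\sqrt{\gamma g/n}$ and (4.5), we obtain
$$\|A(x'-x)\|\le2(1+4\kappa)\sqrt{ng/\gamma}+2\sqrt g\le4(1+2\kappa)\sqrt{ng/\gamma}.$$
Since $a^T(x'-x)=b^TA(x'-x)$, Lemma 4.6 gives
$$R\le4(1+2\kappa)\sqrt{Kg/\gamma}<K\sqrt g .$$
By (4.4), the attempt succeeds. ∎

**Lemma 4.8** *If $M$ is copositive-plus, then $R<\infty$. If moreover $u^TMu\ge c\|u\|^2$ for some $c>0$ and all $u\ge0$, then*
$$R\le\|a\|\big(\|x\|+\|q\|/c+\sqrt{g/c}\big). \tag{4.6}$$

*Proof* Take $t$ and $(x',s')$ as in (4.3), with $|t-t_0|>|t_0|$, and let $\rho'$ be the defect. Then $t$ has the sign of $t-t_0$, so $t\rho'\ge0$. Since $a^Tx'=t+\rho'$ and $s'=Mx'+q+2\rho'a$, we get
$$|t|\le\|a\|\|x'\|,\qquad g\ge x'^Ts'\ge x'^TMx'+q^Tx'+2\rho'^2. \tag{4.7}$$
Under the stronger hypothesis this gives $\|x'\|\le\|q\|/c+\sqrt{g/c}$. Together with $|t_0|\le\|a\|\|x\|$, it proves (4.6).

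In general, suppose that $R=\infty$. By (4.7), there is a sequence of such points with $\|x'\|\to\infty$ and $x'/\|x'\|\to d\ge0$. Divide the second inequality of (4.7) by $\|x'\|^2$, and also by $\|x'\|$. Since $x'^TMx'\ge0$, we obtain
$$d^TMd=0,\qquad \rho'/\|x'\|\to0,\qquad q^Td\le0 .$$
Now $s'\ge0$ implies $Md\ge0$, and the copositive-plus property implies $M^Td=-Md$. Therefore
$$0<d^Ts=-x^TMd+q^Td\le0,$$
a contradiction. ∎

### 4.1 Complexity Analysis

We can now prove the main result. The next two theorems count operations in exact real arithmetic with square roots.

**Theorem 4.9** *Let $M$ be sufficient with handicap $\kappa$, and let $M+M^T$ have at most one negative eigenvalue. From any $(x^0,s^0)\in\mathcal N(\tau,\beta)$, Algorithm 1 returns a point of $\mathcal N(\tau,\beta)$ with gap at most $\varepsilon g_0$ after*
$$O\Big(\sqrt n\,\log(2+n\kappa)\,\log\frac{2+n\kappa}{\varepsilon}\Big)$$
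*Newton steps. The number of arithmetic operations is $O(n^3)$ times this bound.*

*Proof* Put $\Lambda=\log(2+n\kappa)$. By Lemma 4.5, the current iterate always lies in $\mathcal N(\tau,\beta)$. By Lemma 4.7, a failure requires $K\le K_*$. Thus $K\le K_*^2$ throughout, and $\log K=O(\Lambda)$.

Each failure doubles $\log K$. So the failed attempts together take $O(\sqrt n\,\Lambda^2)$ Newton steps.

Let $K_1,\dots,K_m$ be the values of $K$ in the successful attempts. The $j$-th success divides the gap by at least $K_j\ge2$, so the algorithm stops. It had not stopped before the last success, and hence $K_1\cdots K_{m-1}<1/\varepsilon$. Consequently,
$$\sum_{j=1}^m\log^2K_j\le O(\Lambda)\sum_{j=1}^m\log K_j=O\big(\Lambda(\log\varepsilon^{-1}+\Lambda)\big).$$
Lemma 4.5 now gives the stated number of steps. Each Newton step and each execution of Step 2 costs $O(n^3)$ operations. ∎

For $\kappa=0$ this is the bound of [4]. For rational sufficient $M$, the quantity $\log(1+\kappa)$ is polynomially bounded in the bit size of $M$ [11]. Under the hypotheses of the theorem, the number of steps is then polynomial in that size and in $\log\varepsilon^{-1}$.

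For matrices that need not be sufficient, we use **Algorithm 2**, which differs from Algorithm 1 in two ways. It starts with the least power of two $K\ge1/\varepsilon$. It also skips Step 2 and keeps one admissible $a$ throughout. Such a vector is given by Lemma 4.1 with $B=H$, or is zero if $H\succeq0$.

**Theorem 4.10** *Let $M+M^T$ have at most one negative eigenvalue, and let $(x^0,s^0)\in\mathcal N(\tau,\beta)$. Suppose that $M$ is copositive-plus, or that $M$ is a $P_0$-matrix and $\{(x,s)\in\mathcal F:x^Ts\le g_0\}$ is bounded. Then the number $R$ of (4.3), taken at $(x^0,s^0)$, is finite. Algorithm 2 returns a point of $\mathcal N(\tau,\beta)$ with gap at most $\varepsilon g_0$ after*
$$O\Big(\sqrt n\,\log^2\Big(\frac2\varepsilon+\frac{R^2}{g_0}\Big)\Big)$$
*Newton steps.*

*Proof* Finiteness follows from Lemmas 4.6 and 4.8. By Lemma 4.5, the first success ends the algorithm. By (4.4), a failure requires $K\le R/\sqrt{g_0}$. So the last value of $K$ is at most $\max\{2/\varepsilon,R^2/g_0\}$. The bounds of Lemma 4.5 for the successive attempts form a geometric series, which gives the result. ∎

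Replacing the predictor by an exact solver gives a result in the Turing model.

**Corollary 4.11** *There is a polynomial-time algorithm with the following property. Given rational $M$ and $q$, where $M$ is sufficient or copositive-plus and $M+M^T$ has at most one negative eigenvalue, it finds an exact solution of (2.1) or reports that $\mathcal F=\emptyset$.*

*Proof* Let $L$ be the input size. We use three standard facts:

- Linear programs can be solved in polynomial time, and their finite optimal values have polynomial size [18].
- A feasible monotone LCP has a solution [1].
- Such a solution can be found in polynomial time by convex quadratic optimization [19].

First test whether $\mathcal F=\emptyset$, and assume that it is not. For $J\subseteq\{1,\dots,n\}$, consider the linear program
$$\min\{\zeta\ge0:\ x\ge0,\ Mx+q\ge-\zeta e,\ x_i\le\zeta\ (i\in J),\ (Mx+q)_i\le\zeta\ (i\notin J)\}. \tag{4.8}$$
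Choose $\eta=2^{-\mathrm{poly}(L)}$ smaller than every positive optimal value of these programs. We work with $\mathrm{LCP}(M,q+\eta e)$, which is strictly feasible.

If $H\succeq0$, take $a=0$. Otherwise find a rational $h$ with $h^THh<0$ by symmetric elimination, and put $a=kHh$ with $k=\lceil|h^THh|^{-1/2}\rceil$. By Lemma 4.1, $a$ is admissible, and it has polynomial size. By Lemma 4.4, each auxiliary monotone problem (3.1) is feasible, and hence solvable. At any strictly feasible point, $R$ is finite by Lemma 4.6 and (4.5), or by Lemma 4.8.

Consider the triples $(x,s,t)$ for which $(x,s)$ solves the auxiliary problem with parameter $t$ and has nonnegative defect. They form a finite union of polyhedra, one for each complementarity pattern, each with a description of polynomial size. On this union $t\le t_0+R$. By the size bound for optimal values, $t<T$ there for a computable $T=2^{\mathrm{poly}(L)}$. Likewise, we may assume that $t>-T$ for all solutions with nonpositive defect.

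Thus solutions at $-T$ have positive defect, and solutions at $T$ have negative defect. Bisect as in Step 4, using exact solutions, until the interval has length at most $\eta$. This takes polynomially many steps, and all parameters have polynomial size. By (4.2), the corrector gives a feasible point of $\mathrm{LCP}(M,q+\eta e)$ with gap at most $\eta^2/4$.

For this point, $\min\{\bar x_i,\bar s_i\}\le\eta$ for all $i$. With $J=\{i:\bar x_i\le\eta\}$, the value of (4.8) is therefore at most $\eta$, and so it is zero. An optimal solution of (4.8) solves (2.1). ∎

## 5 Examples and Limitations

We report no numerical experiments. Instead, we compare the results with earlier bounds on explicit families.

*Example 5.1* Let $M$ be the Csizmadia matrix, with ones on the diagonal, $-1$ below it and zeros above it. It is a $P$-matrix with handicap at least $2^{2n-8}-\frac14$ [10]. The bounds of [6, 8, 9] are therefore exponential in $n$. Since $M+M^T=3I-ee^T$, we have $\iota(M)\le1$, and the bound of Theorem 4.9 is polynomial.

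*Example 5.2* Scaling need not make the handicap small. For an integer $c\ge2$, let
$$M=\begin{bmatrix}1&0&c^3\\1&1&0\\0&1&1\end{bmatrix}.$$
This is a $P$-matrix, and its leading $2\times2$ block is positive definite. Hence $\iota(M)\le1$.

Let $M'$ be obtained by any positive row and column scaling. Its three nonzero off-diagonal entries give ratios $m'_{ij}/\sqrt{m'_{ii}m'_{jj}}$ whose product is $c^3$. One of them, say $\theta$, is at least $c$. Take
$$u_j=\frac1{\sqrt{m'_{jj}}},\qquad u_i=-\frac{\theta}{2\sqrt{m'_{ii}}},$$
and let the third entry be zero. The nonzero products in (2.3) are $1$ and $-\theta^2/4$. So $M'$ has handicap at least $c^2/16-\frac14$, which is exponential in the bit size. The bound of [11] is thus exponential as well. The same argument applies to the direct sum of $M$ with any positive semidefinite matrix.

*Example 5.3* The predictor raises the gap and leaves $\mathcal F$. This example, based on the triangular matrix of Murty [20], shows that a polynomial method using straight steps must do at least one of these.

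Let $n=m+1$ and $\Theta=4n$, and index the variables by $0,\dots,m$. Put
$$s_0=x_0,\qquad s_j=2^{m+1}\Theta\,x_0+2\sum_{i=1}^{j-1}x_i+x_j+q_j\quad(1\le j\le m),$$
where $q_1=-3\cdot2^{m-1}\Theta$ and $q_{j+1}=q_j-2^{m-1-j}\Theta$. The matrix is triangular with unit diagonal, so it is a $P$-matrix. Its block on the indices $1,\dots,m$ has symmetric part $ee^T$, so $\iota(M)\le1$. Forward substitution gives a feasible point with $xs=e$ and $x_0=1$.

Consider a polygonal path from this point to a point with gap at most $\frac14$. Suppose that it stays in $\mathcal F$ and that its gap never exceeds the initial value $n$. We claim that it has at least $2^{n-2}$ segments.

Let $u_j=s_j-x_j$. Then
$$u_1=2^{m-1}\Theta(4x_0-3),\qquad u_{j+1}=|u_j|+2\min\{x_j,s_j\}-2^{m-1-j}\Theta .$$
Define $\bar u_j$, a function of $x_0$, by the same recursion without the minimum terms. Along the path,
$$|u_m-\bar u_m|\le2\sum_{j=1}^m\sqrt{x_js_j}\le2n<\Theta .$$
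By induction on $j$, as $x_0$ decreases from $1$ to $\frac12$, the function $\bar u_j$ traverses $[-2^{m-j}\Theta,2^{m-j}\Theta]$ exactly $2^{j-1}$ times. The path ends with $x_0\le\frac12$. So $u_m$ changes sign at least $2^{m-1}$ times on it. Since $u_m$ is affine on each segment, the claim follows.

Finally, we show that the copositive-plus part of Corollary 4.11 is sharp. We use the following theorem of Mehta [21]. It is PPAD-hard to find an exact fixed point of a map $f:[0,1]^2\to[0,1]^2$ given by a circuit with rational constants and gates for addition, maximum and multiplication by rational constants. Encoding such circuits as LCPs is also an idea of [21].

**Proposition 5.4** *Finding an exact solution of $\mathrm{LCP}(M,-e)$ is PPAD-hard for rational matrices $M$ with positive entries and $\iota(M)\le2$.*

*Proof* Write each maximum as $\max\{u,u'\}=u+(u'-u)^+$. The circuit becomes
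$$z_j=\ell_j(y,z_1,\dots,z_{j-1})^+,\qquad f(y)=\ell(y,z),$$
with affine maps of polynomial size. Add the equations $w=(e-\ell(y,z))^+$ and $y=(e-w)^+$, where $w\in\mathbb R^2$. They force $y\in[0,1]^2$, then $w=e-f(y)$, and hence $y=f(y)$.

With $\xi=(w,y,z)$, the system reads $\xi=(W\xi+c)^+$. The principal submatrix of $W$ on $(y,z)$ is strictly lower triangular. For $D=\operatorname{diag}(\delta^2,\delta^4,\dots)$ with $\delta>0$, the system is equivalent to $\mathrm{LCP}(N,p)$, where
$$N=D(I-W),\qquad p=-Dc.$$
The matrix $N$ is congruent to $I-D^{1/2}WD^{-1/2}$, and the entries of $D^{1/2}WD^{-1/2}$ are $\delta^{i-j}W_{ij}$. For a small rational $\delta$ of polynomial size, the block of $N$ on $(y,z)$ is therefore positive definite. Thus $\iota(N)\le2$.

For any $\lambda\ge0$, a solution of $\mathrm{LCP}(N,p+\lambda e)$ satisfies $0\le\xi\le(W\xi+c)^+$. This gives $y\le e$, then bounds $z_1,z_2,\dots$ in turn, and finally bounds $w$. So $e^T\xi<U$ for a computable number $U$ of polynomial size that does not depend on $\lambda$.

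Append a zero row and column to $N$ and a zero entry to $p$, obtaining $N'$ and $p'$. Put
$$M=N'+\frac1U\big(p'e^T-ep'^T\big)+Cee^T,$$
with $C>0$ large enough to make all entries positive. The second term is skew-symmetric and the third is positive semidefinite, so $\iota(M)\le2$.

Let $x$ solve $\mathrm{LCP}(M,-e)$. Then $x\ne0$. Write $Ux/e^Tx=\xi'=(\xi,\xi_0)$. For some scalar $\lambda$,
$$\frac{U}{e^Tx}(Mx-e)=N'\xi'+p'+\lambda e .$$
This vector is nonnegative and complementary to $\xi'$. Its last entry is $\lambda$, so $\lambda\ge0$ and $\xi$ solves $\mathrm{LCP}(N,p+\lambda e)$. Hence $\xi_0=U-e^T\xi>0$, which forces $\lambda=0$. The $y$-part of $\xi$ is then a fixed point of $f$. ∎

## 6 Concluding Remarks

We extended the wide-neighborhood complexity theorem of [4] to sufficient matrices whose symmetric part has one negative eigenvalue. The price is polylogarithmic in $2+n\kappa$, where earlier bounds pay a power of $\kappa$. The same predictor and corrector handle copositive-plus matrices with one negative eigenvalue, and rational problems in both classes can be solved exactly in polynomial time.

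For copositive-plus matrices, a second negative eigenvalue makes the problem PPAD-hard. Our reduction does not ensure sufficiency, so the complexity of sufficient LCPs with two negative eigenvalues is left open.

## References

[1] Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009)

[2] Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)

[3] Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)

[4] Pirhaji, M., Mansouri, H., Zangiabadi, M.: A wide-neighborhood predictor-corrector interior-point algorithm for linear complementarity problems. J. Oper. Res. Soc. China, published online 15 November 2017

[5] Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)

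[6] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer (1991)

[7] Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)

[8] Potra, F.A.: Interior point methods for sufficient horizontal LCP in a wide neighborhood of the central path with best known iteration complexity. SIAM J. Optim. **24**, 1–28 (2014)

[9] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)

[10] de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)

[11] E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)

[12] Pardalos, P.M., Vavasis, S.A.: Quadratic programming with one negative eigenvalue is NP-hard. J. Global Optim. **1**, 15–22 (1991)

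[13] Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. Math. Program. **57**, 279–311 (1992)

[14] Adsul, B., Garg, J., Mehta, R., Sohoni, M.: Rank-1 bimatrix games: a homeomorphism and a polynomial time algorithm. In: Proceedings of STOC (2011)

[15] Mehta, R., Vazirani, V.V., Yazdanbod, S.: Settling some open problems on 2-player symmetric Nash equilibria. In: Proceedings of SAGT (2015)

[16] Jansen, B., Roos, C., Terlaky, T., Vial, J.-P.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)

[17] Darvay, Zs.: A weighted-path-following method for linear optimization. Studia Univ. Babeş-Bolyai Inform. **47**, 3–12 (2002)

[18] Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)

[19] Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G.: The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. **20**, 223–228 (1980)

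[20] Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)

[21] Mehta, R.: Constant rank bimatrix games are PPAD-hard. In: Proceedings of STOC (2014)
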